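\documentclass{article}

\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Tracking by Steady Wells in the Dead Oil Isotherm Problem
in the Limit of Small Mobility Contrast}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We ask what a time-independent source can achieve in the dead oil
isotherm system. We assume nondegenerate capillarity, a coupling
coefficient that vanishes simply at the two extreme saturations and
has almost everywhere nonzero derivative, and the presence of both
phases initially and on the boundary. We prove that every space--time
history of saturation and pressure is then a limit in $L^2$ of
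solutions driven by steady sources, as the mobility contrast between
the pure phases tends to zero through nonzero values. This is false at
zero contrast. Hence, for cheap sources and small nonzero contrast,
penalizing the time derivative of the control has almost no effect on
the optimal cost.
\end{abstract}


\section{Introduction}

The subject of this paper is the dead oil isotherm system
\begin{equation}
\label{P}
\begin{cases}
\partial_t u-\Delta\varphi(u)=\dv\left(g(u)\nabla p\right)
 & \text{in } Q_T=\Omega\times(0,T),\\
\partial_t p-\dv\left(d(u)\nabla p\right)=f & \text{in } Q_T,\\
u|_{\partial\Omega}=p|_{\partial\Omega}=0,\quad
u|_{t=0}=u_0,\quad p|_{t=0}=p_0,
\end{cases}
\end{equation}
in a smooth bounded domain $\Omega\subset\mathbb{R}^2$. Here $u$ is
the oil saturation, measured from its boundary value, $p$ is the
pressure, $d$ is the total mobility, and $f$ describes the wells.
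Sidi Ammi and Torres \cite{ST1,ST2} select the wells by minimizing
\begin{equation}
\label{J}
J=\frac12\|u-U\|_{2}^2+\frac12\|p-P\|_{2}^2
+\frac{\beta_1}{2}\|f\|_{2q_0}^{2q_0}
+\frac{\beta_2}{2}\|\partial_t f\|_{2}^2 ,
\end{equation}
where $q_0>1$ and the norms are taken over $Q_T$. The first penalty
limits the strength of the wells, and the second discourages changes
in their rates. What does the second penalty prevent once the first is
relaxed? In the extreme case, which targets $(U,P)$ can be followed by
wells that are switched on at $t=0$ and never adjusted?

One expects very few, since one function of $x$ has to reproduce two
functions of $(x,t)$. Indeed, if $d\equiv1$, then
$\partial_tP-\Delta P$ must be independent of $t$. We show that this
obstruction is unstable. Let $d=1+\kappa m(u)$, where $m$ takes
different values in the two pure phases. Under the hypotheses of
\S\ref{sec:hyp}, any target with saturation in the admissible range is
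followed to any given accuracy by a steady source, for all
sufficiently small $\kappa\neq0$. The required smallness depends on
the target and on the accuracy, and we do not prove density for a
fixed $\kappa$. The sources that we use are very strong and finely
structured.

Existence and regularity of minimizers of \eqref{J} are studied in
\cite{ST1}, necessary conditions in \cite{ST2}, and the stationary
problem in \cite{SMT}. Tracking with fewer controls than states is
known for driftless systems \cite{SL} and, in a weak norm, for fluids
and quadratic systems \cite{N,RT}. For output tracking in parabolic
equations see \cite{ABM}. All these tracking results use
time-dependent controls. The closest autonomous results that we know
realize finite-dimensional dynamics through a choice of coefficients
\cite{Po,V}, or approximate space--time patterns by networks with
sufficiently many components \cite{GV}. Here the two unknowns, the
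initial state and the horizon are prescribed, and only an additive
source $f(x)$ is designed.

The proof builds clocks into the reservoir. Alternating rows of
injection and production wells along a closed curve separate the
phases into thin bands. The interfaces between the bands relax by
diffusion along the curve, as viscous shock fronts do \cite{Go}. Since
the phases have different mobilities, this relaxation produces a
time-dependent pressure jump. Many small, long curves together imitate
an arbitrary time-dependent source. The arrangement resembles Pattle's
pile of alternating selective membranes \cite{Pa}, and memory created
by slow inclusions is familiar from double porosity \cite{ADH}. A
final step uses the quadratic effect of small waves, in the spirit of
\cite{Na,SL}.


\section{Preliminaries}

\subsection{Notation and Hypotheses}
\label{sec:hyp}

We make the following assumptions.

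\begin{description}
\item[(H1)] $\varphi,g\in C^3(\mathbb{R})$ and $\varphi'>0$. There is
an interval $I=[u_-,u_+]$ with $u_-<0<u_+$ such that $g>0$ in its
interior, $g(u_\pm)=0$, $g'(u_\pm)\ne0$, and $g'\neq0$ a.e.\ in $I$.

\item[(H2)] $u_0,p_0\in C^2(\bar\Omega)$ vanish on $\partial\Omega$,
$u_-<u_0<u_+$, and $U,P\in L^2(Q_T)$.

\item[(H3)] $d=1+\kappa m$, where $m\in C^3(\mathbb{R})$ is bounded and
$\mu:=m(u_+)-m(u_-)\neq0$.
\end{description}

An example is given on $I=[-1,1]$ by $\varphi(u)=m(u)=u$ and
$g(u)=1-u^2$. By the maximum principle, solutions of \eqref{P} satisfy
$u\in I$ for every $f$.

In the proofs we rescale $u$ so that $u_+-u_-=1$, and we take
$\kappa>0$, replacing $m$ by $-m$ if necessary. Put
\[
\sigma_0=u_0-u_-,\qquad \nu=\varphi(u_+)-\varphi(u_-),\qquad
\Psi(u)=\int_0^u\frac{\varphi'}{g}.
\]
The function $\Psi$ maps $(u_-,u_+)$ onto $\mathbb{R}$, and the flux is
\[
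\Phi:=\nabla\varphi(u)+g(u)\nabla p=g(u)\nabla\left(\Psi(u)+p\right).
\]
Let $\Lambda=\Psi^{-1}$ and
$\bar g=g\circ\Lambda=(\varphi\circ\Lambda)'$. By (H1), $\bar g(y)$ and
$\Lambda'(y)$ are comparable to $e^{-c_\pm|y|}$ for $\pm y\ge0$, with
$c_\pm>0$, and
\begin{equation}
\label{Lam}
|\bar g'|+|\Lambda''|\le C\bar g,\qquad
\int_{\mathbb{R}}\Lambda'=1,\qquad \int_{\mathbb{R}}\bar g=\nu .
\end{equation}
We write $\|\cdot\|_r$ for space--time Lebesgue norms and $e^{t\Delta}$
for the Dirichlet heat semigroup of $\Omega$.

\subsection{Linear Estimates}

We use the following classical consequences of maximal regularity and
of the Gaussian bounds for the heat kernel and its gradient; see
\cite{LSU,Li}.

\begin{lemma}
\label{lin}
Let $\partial_tw-\Delta w=\dv F+G$ in $Q_T$, with zero initial and
boundary values. Then $\|\nabla w\|_r\le C_r(\|F\|_r+\|G\|_r)$ for
$1<r<\infty$. For $r=2$ one may measure $G$ in $L^1(0,T;L^2(\Omega))$.
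If $G=0$, then
\[
\|w\|_{C^{1/2,1/4}(\bar Q_T)}\le C\|F\|_8,\qquad
|w(x,t)|\le C\int_\Omega\frac{\sup_{t'}|F(y,t')|}{|x-y|}\,dy .
\]
\end{lemma}

\subsection{Existence and Regularity of Solutions}

\begin{lemma}
\label{exist}
For small $|\kappa|$ and every $f\in L^\infty(Q_T)$, problem \eqref{P}
has a solution with $u,p\in W^{2,1}_r(Q_T)$ for all $r<\infty$. The
values of $u$ lie in a compact subset of $(u_-,u_+)$.
\end{lemma}

\begin{proof}
Outside $I$, continue $\varphi$ affinely, $g$ by zero and $m$ by
constants. Freezing $u$ in the coefficients and applying Schauder's
theorem gives a weak solution. Testing with $(u-u_+)_+$ and
$(u_--u)_+$ shows that $u\in I$. For small $|\kappa|$,
Lemma~\ref{lin} and a Neumann series give $\nabla p\in L^8$. The linear
theory of \cite{LSU,Li} then shows successively that $u$, $\nabla p$
and $\nabla u$ are H\"older continuous, and that $p,u\in W^{2,1}_r$.
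Finally, $u-u_-$ and $u_+-u$ solve linear divergence-form equations
with bounded coefficients, so they are positive by Harnack's
inequality.
\end{proof}

\subsection{Comparison Estimate}

Let $D$ be either $\Omega$ or $\Omega$ with finitely many smooth holes
removed, and let
$\mathcal V=\{\psi\in H^1(D):\psi|_{\partial\Omega}=0\}$. An
\emph{energy solution} on $D$ with pressure $p\in L^2(H^1(D))$ is a
function $u\in L^2(\mathcal V)$ with values in $I$ such that
$\langle\partial_tu,\psi\rangle+\int_D\Phi\cdot\nabla\psi=0$ for all
$\psi\in\mathcal V$. Thus no fluid enters the holes.

For $0<\epsilon\le1$ put $S(y)=\min(y_+/\epsilon,1)$ and
\[
\mathcal E_\epsilon(u,v)=\int_v^uS\left(\Psi(z)-\Psi(v)\right)dz .
\]
Then $|\mathcal E_\epsilon-(u-v)_+|\le C\epsilon$ and
$\mathcal E_1\ge c(u-v)_+^2$. The next lemma is a quantitative form of
the usual $L^1$ contraction argument \cite{O}.

\begin{lemma}
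\label{comp}
Let $u$ be an energy solution on $D\times(t_0,t_1)$ with pressure $p$.
Let $v,p^*\in L^2(H^1(D))$, where $v$ takes values in a compact subset
of $(u_-,u_+)$, $\partial_tv\in L^1$, and $v\ge0$ on $\partial\Omega$.
Put $Z=\Psi(v)+p^*$ and suppose that
\[
\int_D\partial_tv\,\psi+\left(g(v)\nabla Z+E\right)\cdot\nabla\psi
=\int_DR\psi
\]
for all bounded $\psi\in\mathcal V$. Then, with $C$ depending only on
$\varphi$ and $g$,
\begin{multline*}
\left[\int_D\mathcal E_\epsilon(u,v)\right]_{t_0}^{t_1}\le\|R\|_1
+C\epsilon\left(\|\partial_tv\|_1+\iint g(v)|\nabla Z|^2\right)\\
+\frac C\epsilon\left(\|\nabla(p-p^*)\|_2^2
+\iint\frac{|E|^2}{g(v)}\right).
\end{multline*}
If $v\le0$ on $\partial\Omega$, the same bound holds for the reflected
functional, which controls $(v-u)_+$.
\end{lemma}

\begin{proof}
Let $w=\Psi(u)-\Psi(v)$. The function $S(w)$ is Lipschitz in $(u,v)$
and vanishes on $\partial\Omega$, so we may use it to test the
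difference of the equations. We have
$\partial_u\mathcal E_\epsilon=S(w)$ and, by \eqref{Lam},
\[
\partial_v\mathcal E_\epsilon
=-\int_0^wS'(y)\frac{\Lambda'(\Psi(v)+y)}{\Lambda'(\Psi(v))}\,dy
=-S(w)+O(\epsilon).
\]
The time derivatives therefore contribute
$\frac{d}{dt}\int\mathcal E_\epsilon+O(\epsilon)\int|\partial_tv|$.
On $\{0<w<\epsilon\}$ the difference of the fluxes is
\[
g(u)\nabla w+g(u)\nabla(p-p^*)+\left(g(u)-g(v)\right)\nabla Z-E .
\]
On this set $g(u)$ is comparable to $g(v)$ and
$|g(u)-g(v)|\le C\epsilon g(v)$. We multiply by $\nabla w/\epsilon$ and
apply Young's inequality.
\end{proof}


\section{Main Results}

\subsection{Tracking by Steady Wells}

\begin{theorem}
\label{main}
Assume (H1)--(H3) and $U\in I$ a.e. For every $\varepsilon>0$ there is
$\kappa_0>0$, depending on $\varepsilon$, the targets and the other
data, with the following property. Whenever $0<|\kappa|<\kappa_0$,
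there is a time-independent source $f\in C_c^\infty(\Omega)$ such that
the solution of \eqref{P} given by Lemma~\ref{exist} satisfies
\[
\|u-U\|_2+\|p-P\|_2<\varepsilon .
\]
\end{theorem}

Let $J_*(\kappa,\beta_1,\beta_2)$ be the infimum of \eqref{J} subject
to \eqref{P}. Since $u\in I$, it is at least
$\frac12\|\dist(U,I)\|_2^2$. Applying Theorem~\ref{main} to the
projection of $U$ onto $I$ gives the matching upper bound.

\begin{corollary}
Under (H1)--(H3),
\[
\lim_{\substack{\kappa\to0\\ \kappa\ne0}}\ \lim_{\beta_1\to0}\
\sup_{\beta_2>0}J_*(\kappa,\beta_1,\beta_2)
=\frac12\|\dist(U,I)\|_2^2 .
\]
\end{corollary}

The value $\kappa=0$ must be excluded, and the condition $\mu\neq0$
cannot be weakened to the condition that $m$ be nonconstant.

\begin{proposition}
Assume (H1), (H2) and $d=1+\kappa g$ on $I$. If the distribution
$\partial_t(\partial_tP-\Delta P)$ is nonzero, there is $c>0$ such that
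$J_*\ge c\min(1,\beta_2)$ for all $\beta_1,\beta_2>0$ and all small
$|\kappa|$, including $\kappa=0$.
\end{proposition}

\begin{proof}
The two equations give
$\partial_tp-\Delta p-\kappa(\partial_tu-\Delta\varphi(u))=f$. Choose
$\psi\in C_c^\infty(Q_T)$ with
$\iint P(\partial_t^2\psi+\Delta\partial_t\psi)=1$. Testing with
$\partial_t\psi$ yields
$1\le C(\|p-P\|_2+\|\partial_tf\|_2+|\kappa|)$.
\end{proof}

The rest of the paper proves Theorem~\ref{main}.

\subsection{A Ring of Wells}
\label{sec:ring}

Fix $0<b\le1/100$ with $10b\le\sigma_0\le1-10b$ in $\Omega$. Consider a
smooth Jordan curve in $\Omega$, of length $L$ and with arclength $s$.
Put $a(s)=b\cos(2\pi s/L)$ and define the $4$-periodic sequence
\[
\eta_0=-1-b,\qquad\eta_1=1+a,\qquad\eta_2=-1+b,\qquad\eta_3=1-a .
\]
Let $H_i=|\eta_{i+1}-\eta_i|$, and let $\zeta_i$ solve on the curve
\begin{equation}
\label{zeta}
H_i^{-1}\partial_t\zeta_i
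=\nu\,\partial_s\left(H_i^{-1}\partial_s\zeta_i\right),\qquad
\zeta_i|_{t=0}=\min(\eta_i,\eta_{i+1})+\sigma_0H_i .
\end{equation}
The maximum principle gives $|\zeta_i|\le1-19b$, and the derivatives
$\partial_t\zeta_i$, $\partial_s\zeta_i$, $\partial_s^2\zeta_i$ are
bounded. We set
\[
j=\zeta_0-\zeta_1+\zeta_2-\zeta_3 ,
\]
and note that $j|_{t=0}=0$.

\begin{proposition}
\label{ring}
Let $\Gamma$ be a finite union of such curves, whose closed interiors
are disjoint and lie in $\Omega$. Let $\mathcal O$ be the union of the
interiors and $D=\Omega\setminus\bar{\mathcal O}$. Attach a number
$A>0$ to each curve. Let $X$ be Lipschitz on
$\bar{\mathcal O}\times[0,T]$, with $X=A\mu j$ on $\Gamma$ and
$X|_{t=0}=0$. Define $P_\Gamma$ by
\begin{equation}
\label{PG}
\partial_tP_\Gamma-\Delta P_\Gamma
=1_{\mathcal O}\partial_tX-\dv(1_{\mathcal O}\nabla X),\quad
P_\Gamma|_{\partial\Omega}=0,\quad P_\Gamma|_{t=0}=p_0 .
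\end{equation}
There are steady sources $f_\kappa\in C_c^\infty(\Omega)$ such that
every sequence $\kappa\to0^+$ has a subsequence along which
\[
p\to P_\Gamma-1_{\mathcal O}X\ \text{ in }L^2(Q_T),\qquad
u\to u_\Gamma\ \text{ in }L^2(D\times(0,T)).
\]
Here $u_\Gamma$ is an energy solution on $D$ with pressure $P_\Gamma$
and initial value $u_0$.
\end{proposition}

We write the construction for one curve. For several curves, add the
sources and repeat the local arguments near each curve; the scales
$\delta$ below are then comparable. For a large integer $N$ put
\[
M=\kappa^{-1/N},\quad\theta=M^{-3},\quad
K=\left\lceil\frac{A}{\kappa M}\right\rceil,\quad
\delta=\frac{\theta}{4K},\quad\omega=\delta^{1/100}.
\]
Thus $\delta$ is comparable to $M^{-N-2}$. In expressions $M^C$ and
$\delta^c$, the exponents are positive and independent of $N$.
Multiplicative constants may depend on $N$ and $\Gamma$. A quantity of
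size $O(M^C\delta^c)$ is called \emph{negligible}. Only finitely many
such bounds occur, so for $N$ large enough they are smaller than all
the fixed powers of $1/M$ with which we compare them.

Let $n$ be the signed distance to $\Gamma$, positive in $\mathcal O$,
and put $\xi=n/\delta$ and $\Sigma=\{0<n<\theta\}$. Near $\Gamma$,
\[
dx=\gamma\,dn\,ds,\qquad
|\nabla w|^2=(\partial_nw)^2+\gamma^{-2}(\partial_sw)^2,
\]
with a smooth function $\gamma=1+O(n)$. The sets $\{i<\xi<i+1\}$,
$0\le i<4K$, are the \emph{layers}. The first and the last are
\emph{end} layers, and the others are \emph{inner} layers.

Let $\eta(\xi,s)$ be continuous, affine in $\xi$ on each layer, equal
to $\eta_i(s)$ at $\xi=i$ for $0<i<4K$, and zero for
$\xi\notin(0,4K)$. On an end layer, $H_i$ will mean
$|\partial_\xi\eta|$. Put
\[
h=M\eta(n/\delta,s),\qquad f_\kappa=-\Delta\tilde h ,
\]
where $\tilde h\in C_c^\infty(\Omega)$ satisfies
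$\|\tilde h-h\|_{W^{1}_8(\Omega)}\le\delta^2$.

The following one-dimensional lemma shows that the layers keep their
oil while the pressure builds up.

\begin{lemma}
\label{oned}
Fix $s$ and a constant $\bar u$ in the range of $u_0$. Let
$B=M\partial_\xi(\eta-e^{\tau\partial_\xi^2}\eta)$, and let $v\in I$
solve
\[
\partial_\tau v=\partial_\xi\left(\partial_\xi\varphi(v)+g(v)B\right)
\ \text{ on }\mathbb{R},\qquad v|_{\tau=0}=\bar u .
\]
For $\tau\le2/\omega$ we have
$\int_i^{i+1}(v-\bar u)\,d\xi\le CM^{-1/4}$ on every layer, and
$\int_i^{i+1}(v-\bar u)\,d\xi\ge-CM^{-1/4}$ on every inner layer.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{oned}]
We first claim that, on a layer of slope $\varsigma$,
\begin{equation}
\label{slope}
\operatorname{sign}(\varsigma)B\ge M/4\quad
\text{within $3M^{-3/4}$ of either endpoint, for }\tau\ge M^{-5/4}.
\end{equation}
If $a=b=0$, the slopes are $1,-2,2,\dots,2,-1$. At an endpoint of the
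layer, $e^{\tau\partial_\xi^2}\partial_\xi\eta$ is a sum of these
slopes with weights that decrease with distance. The layer itself has
weight less than $1/2$. On either side, the remaining layers give an
alternating sum with decreasing terms, whose first term has the sign
opposite to $\varsigma$. Hence
$\operatorname{sign}(\varsigma)B\ge M/2$ at the endpoint. Restoring $a$
and $b$ costs at most $4bM$. Moving a distance $3M^{-3/4}$ costs at
most $CM^{1/4}\tau^{-1/2}\le CM^{7/8}$. This proves \eqref{slope}.

Write $v=\bar u+\partial_\xi W$, where $W(\cdot,\tau)\in L^2$ solves
\[
\partial_\tau W=\partial_\xi\varphi(\bar u+\partial_\xi W)
+g(\bar u+\partial_\xi W)B,\qquad W|_{\tau=0}=0 .
\]
This equation has a comparison principle, so $|W|\le CM\tau$. Let
$\xi_0$ lie in a descending layer, at distance $2M^{-3/4}$ from an
endpoint, and put
\[
W^+=\int_{\xi_0}^\xi\left[\Lambda\left(\tfrac M4(\xi'-\xi_0)\right)
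-\bar u\right]d\xi'+C_1M^{-1/4}+\tau e^{-c_1M^{1/4}} .
\]
The integral is at least $-C/M$, so $W^+\ge W$ at $\tau=M^{-5/4}$ if
$C_1$ is large. For $W^+$, the right-hand side of the equation equals
$\bar g(\frac M4(\xi-\xi_0))(\frac M4+B)$. By \eqref{slope} this is
nonpositive for $|\xi-\xi_0|\le M^{-3/4}$. Elsewhere it is at most
$e^{-c_1M^{1/4}}$ if $c_1$ is small. Thus $W\le W^+$ at all later
times.

Since $|\partial_\xi W|\le1$, it follows that $W\le CM^{-1/4}$ at the
endpoints of descending layers, that is, at $\xi=1,\dots,4K$.
Symmetrically, $W\ge-CM^{-1/4}$ at $\xi=0,\dots,4K-1$. The integral in
the statement is $W(i+1)-W(i)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{ring}]
\emph{Step 1: a priori bounds.}
Write $p=\tilde h-e^{t\Delta}\tilde h+q$. Then
\[
\partial_tq-\Delta q=\dv F,\qquad F=\kappa m(u)\nabla p,\qquad
q|_{t=0}=p_0 .
\]
We have $\kappa|\nabla h|\le C\theta^{-1}1_\Sigma$,
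$\kappa\le M^C\delta$, and
$\|\nabla e^{t\Delta}\tilde h\|_{L^8(\Omega)}\le
CM\min(\delta^{-1},t^{-1/2})$. We apply Lemma~\ref{lin} and absorb the
term $\kappa m(u)\nabla q$. This gives
\begin{gather}
\label{qb}
\|\nabla q\|_8+\|q\|_{C^{1/2,1/4}}\le M^C,\qquad
\|F-\kappa m(u)\nabla h\|_8\le M^C\delta^{1/4},\\
\label{qlog}
|q(x,t)|\le C+\frac C\theta\int_\Sigma\frac{dy}{|x-y|}
\le C+C\left|\log\left(\theta+\dist(x,\Gamma)\right)\right| .
\end{gather}
In particular $|q|\le C\log M$, and $q$ is bounded in $L^4$. Testing
the saturation equation with $\Psi(u)+h$, whose gradient is
$\Phi/g(u)-\nabla(p-h)$, gives
\begin{equation}
\label{diss}
\int_0^T\mathcal D\,dt\le M^C,\qquad
\mathcal D(t):=\int_\Omega\frac{|\Phi|^2}{g(u)}+|\nabla(p-h)|^2 .
\end{equation}

\emph{Step 2: smoothing in time.}
Apply Lemma~\ref{comp} on $\Omega\times(t_0,t_0+t')$ with
$\epsilon=1$, $v=u(t_0)$, $p^*=p(t_0)$, $E=-\Phi(t_0)$ and $R=0$.
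We obtain
\[
\|u(t_0+t')-u(t_0)\|_{L^2(\Omega)}^2
\le C\int_{t_0}^{t_0+t'}\left(\mathcal D(t)+\mathcal D(t_0)\right)dt .
\]
The integral of this in $t_0$ is at most $M^Ct'$. Extend $F$ by $0$ and
$q$ by $p_0$ to $t<0$. By \eqref{qb},
$\|F-F(\cdot-t')\|_2^2\le M^C\omega$ for $t'\le\omega$.
Lemma~\ref{lin} and \eqref{qb} now show that
$q^\flat(t)=\omega^{-1}\int_{t-\omega}^tq$ satisfies
\begin{equation}
\label{flat}
\|\nabla(q-q^\flat)\|_2^2\le M^C\omega,\qquad
|\partial_tq^\flat|\le M^C\omega^{-3/4}.
\end{equation}

Since $\eta_0+\dots+\eta_3=0$, the primitive of $\eta$ in $\xi$ is
bounded. An integration by parts gives
$\|\tilde h\|_{H^{-1}}\le CM\delta$. Hence
$\int_{\delta^2/\omega}^T\int_\Omega|\nabla e^{t\Delta}\tilde h|^2\le
CM^2\omega$. With $p^*=h+q^\flat$, we conclude that
\begin{equation}
\label{pstar}
\int_{\delta^2/\omega}^T\int_\Omega|\nabla(p-p^*)|^2\le M^C\omega .
\end{equation}

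\emph{Step 3: separation of the phases.}
By \eqref{diss} there is $t_*\in[\delta^2/\omega,2\delta^2/\omega]$
with $\delta^2\mathcal D(t_*)\le M^C\omega$. We claim that, outside a
set of negligible area and up to a negligible error,
\begin{equation}
\label{start}
u(t_*)=
\begin{cases}
u_- & \text{on inner layers, where }
 \eta\ge\zeta_i(s,0)+\frac12M^{-1/5},\\
u_+ & \text{on inner layers, where }
 \eta\le\zeta_i(s,0)-\frac12M^{-1/5},\\
u_- & \text{on end layers, where }\eta\ge1-6b .
\end{cases}
\end{equation}

Fix $x_0\in\Sigma$, with coordinates $(n_0,s_0)$, and put
\[
y=\frac{x-x_0}{\delta},\quad\tau=\frac t{\delta^2},\quad
\xi'=\frac{n_0}\delta+y\cdot\nabla n(x_0),\quad
\varrho=\delta^{-1/4}.
\]
Let $v(\xi',\tau)$ be given by Lemma~\ref{oned} with $s=s_0$ and
$\bar u=u_0(x_0)$. In the variables $(y,\tau)$, both $u$ and $v$ solve
$\partial_\tau w=\dv(\nabla\varphi(w)+g(w)\mathbf B)$, with the
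respective drifts $\mathbf B_1=\nabla_yp$ and
$\mathbf B_0=B\,\nabla n(x_0)$.

For $|y|<4\varrho$ we have $|\xi-\xi'|+|s-s_0|\le C\delta^{1/2}$. So
$h-M\eta(\xi',s_0)=O(M\delta^{1/2})$ there. Its $y$-gradient obeys the
same bound outside a set of relative area $O(\delta^{1/2})$, on which
it is $O(M)$. By the Gaussian bounds, the $y$-gradients of the two heat
evolutions differ by at most $CM\min(1,\delta^{1/2}\tau^{-1/2})$ for
$|y|<2\varrho$ and $\tau\le2/\omega$. Moreover,
$\iint|\nabla_yq|^8\,dy\,d\tau=\delta^4\|\nabla q\|_8^8$. Therefore
\[
\varrho^{-2}\int_0^{2/\omega}\!\!\int_{|y|<2\varrho}
|\mathbf B_1-\mathbf B_0|^2\le M^C\delta^{1/2}/\omega .
\]
The local energy inequality bounds the corresponding integral of
$|\nabla_yu|^2+|\nabla_yv|^2$ over $|y|<\varrho$ by $M^C/\omega$.

Test the difference of the equations with
$\chi\max(-1,\min((u-v)/\epsilon,1))$, where $\chi$ is a cutoff between
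the radii $\varrho/2$ and $\varrho$. After Young's inequality, the
error terms are bounded by a constant times
\[
\epsilon\left(|\nabla v|^2+|\mathbf B_0|^2\right)
+\frac{|\mathbf B_1-\mathbf B_0|^2}{\epsilon}
+\frac{|\nabla u|+|\nabla v|+|\mathbf B_0|+|\mathbf B_1|}{\varrho}.
\]
The initial values differ by $O(\delta^{3/4})$. Taking
$\epsilon=\delta^{1/4}$, we find that the mean of $|u-v|$ over
$|y|<\varrho/2$ at time $t_*$ is at most $M^C\delta^{1/4}/\omega$.

Call the intersection of a layer with a line $s=\text{const}$ a
\emph{fibre}. Cover $\Sigma$ by balls as above, with bounded overlap,
so that each fibre lies in one of them. Lemma~\ref{oned} and
Chebyshev's inequality show that, except on fibres of negligible total
area,
\begin{equation}
\label{mass}
\int_i^{i+1}\left(u(t_*)-u_-\right)d\xi=\sigma_0(s)+O(M^{-1/4})
\end{equation}
on inner layers, with ``$\le$'' on end layers.

Next consider, at time $t_*$,
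\[
e:=\partial_\xi\varphi(u)+Mg(u)\partial_\xi\eta
=\delta\left(\Phi-g(u)\nabla(p-h)\right)\cdot\nabla n .
\]
The choice of $t_*$ gives $\int_\Sigma e^2\le M^C\omega$. After
discarding fibres of negligible total area, we may assume
$\int_i^{i+1}|e|\,d\xi\le\omega^{1/4}$. On an ascending fibre,
$\varphi(u)$ is then nonincreasing up to an error $\omega^{1/4}$. Let
$\xi_1$ be the first point at which $u\le\frac12(u_-+u_+)$, or $i+1$ if
there is none. Before $\xi_1$ we have $g(u)\ge c(u_+-u)$, and after it
we have $g(u)\ge c(u-u_-)$. Gronwall's inequality, started at $\xi_1$
in each direction, gives
\[
|u-u_\mp|\le Ce^{-cM|\xi-\xi_1|}+C\omega^{1/4}
\quad\text{for }\pm(\xi-\xi_1)>0 .
\]
Now \eqref{mass} locates $\xi_1$ within $O(M^{-1/4})$ on an inner
layer, and bounds it from above on the end layer. Descending fibres are
symmetric. This proves \eqref{start}.

\emph{Step 4: motion of the interfaces.}
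Put $\gamma_i=\gamma|_{n=i\delta}$ and
$\bar q_i(s,t)=\int_i^{i+1}q^\flat\,d\xi$. On the $i$-th layer,
\eqref{qb} gives
\begin{equation}
\label{qi}
|q^\flat-\bar q_i|+\omega|\partial_t(q^\flat-\bar q_i)|
\le M^C\delta^{1/2}.
\end{equation}
For inner layers, let $Z_i^\pm(s,t)$ solve
\begin{equation}
\label{Zi}
\frac{\gamma_i}{H_i}\,\partial_t(Z_i-\bar q_i)
=\nu\,\partial_s\left(\frac{\partial_sZ_i}{\gamma_iH_i}\right)
\end{equation}
with initial values $M(\zeta_i(s,0)\pm M^{-1/5})$. For end layers, let
$Z_i^+$ solve \eqref{Zi} with initial value $M(1-5b)$, and put
$Z_i^-=-M/2$.

Write \eqref{Zi} as $\partial_tZ_i+\mathcal LZ_i=\partial_t\bar q_i$.
The semigroup $e^{-t\mathcal L}$ is contractive in the supremum norm,
and $\|\mathcal Le^{-t\mathcal L}\|\le C/t$ uniformly in $i$. In
Duhamel's formula, the last time interval of length $\omega$
contributes at most $2\|q\|_\infty$. After an integration by parts in
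time, the rest contributes at most $C\|q\|_\infty\log(1/\omega)$. Since
$\gamma_i=1+O(\theta)$ in $C^1$, we obtain
\begin{equation}
\label{level}
Z_i^\pm=M(\zeta_i\pm M^{-1/5})+O(\log^2M)
\end{equation}
on inner layers, and $Z_i^+=M(1-5b)+O(\log^2M)$ on end layers. Testing
\eqref{Zi} with $Z_i$ and with $\partial_tZ_i$, and using \eqref{flat},
we also have on $\Gamma\times(0,T)$
\begin{equation}
\label{Zb}
\|\partial_sZ_i\|_2^2+\|\partial_tZ_i\|_2+\|\partial_s^2Z_i\|_2
+\|\partial_sZ_i\|_4\le M^C\omega^{-3/4}.
\end{equation}

Define continuous functions $Z^\pm$ on $Q_T$ as follows. On the
\emph{core} $\{i+b\le\xi\le i+1-b\}$ of each layer, $Z^\pm=Z_i^\pm$.
Outside $\Sigma$, $Z^+=M(1-5b)$ and $Z^-=-M/2$. On the remaining
strips, which we call \emph{walls}, $Z^\pm$ is affine in $\xi$. Set
\[
v^\pm=\Lambda(Z^\pm-p^*).
\]
Then $v^-<0<v^+$ on $\partial\Omega$. We drop the signs and estimate
the residuals $E$ and $R$ of Lemma~\ref{comp}.

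Outside the cores we have $|Z-p^*|\ge bM$. For the lower sign this also
holds throughout the end layers. In these regions $g(v)\le e^{-cM}$, so
the choices $E=-g(v)\nabla Z$ and $R=\partial_tv$ contribute less than
any power of $\delta$.

On each remaining layer put $v_i=\Lambda(Z_i-M\eta-\bar q_i)$, with
$\eta$ continued affinely to all $\xi\in\mathbb{R}$, and let
\[
\mathcal R_i=\gamma_i\partial_tv_i
-\partial_s\left(\gamma_i^{-1}g(v_i)\partial_sZ_i\right).
\]
By \eqref{Lam},
\[
\int_{\mathbb{R}}\partial_tv_i\,d\xi
=\frac{\partial_t(Z_i-\bar q_i)}{MH_i},\qquad
\int_{\mathbb{R}}g(v_i)\,d\xi=\frac{\nu}{MH_i}.
\]
Thus \eqref{Zi} says exactly that $\int_{\mathbb{R}}\mathcal R_i\,d\xi=0$.
Moreover $|\mathcal R_i|\le C(1+|\xi-i|)g(v_i)\mathcal B_i$, where
\[
\mathcal B_i=|\partial_tZ_i|+|\partial_t\bar q_i|+|\partial_s^2Z_i|
+|\partial_sZ_i|\left(M+|\partial_sZ_i|+|\partial_s\bar q_i|\right).
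\]
We may integrate $\mathcal R_i$ from either end of the line. Since
$\bar g$ has exponential tails, the primitive
$e_i=\delta\int_{-\infty}^\xi\mathcal R_i\,d\xi$ satisfies
$|e_i|\le C\delta g(v_i)\mathcal B_i$ on the layer. By \eqref{qb},
\eqref{flat} and \eqref{Zb}, the function equal to $\mathcal B_i$ on
each layer has $L^2$ norm at most $M^C\omega^{-3/2}$.

The integral of $\partial_tv\,\psi+g(v)\nabla Z\cdot\nabla\psi$ over
the core equals
\[
\iint\left[(\gamma\partial_tv-\gamma_i\partial_tv_i)\psi
+\left(\frac{g(v)}\gamma-\frac{g(v_i)}{\gamma_i}\right)
\partial_sZ_i\,\partial_s\psi+\partial_ne_i\,\psi\right]dn\,ds .
\]
By \eqref{qi}, the first term contributes to $R$ at most
$M^C\delta^{1/2}(|\partial_tZ_i|+\omega^{-1})$. The second contributes
to $E$ at most $M^C\delta^{1/2}g(v)|\partial_sZ_i|$. In the third, we
cut $e_i$ off within the adjacent walls, at an exponentially small
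cost, and integrate by parts in $n$. It then contributes to $E$ at most
$C\delta g(v)\mathcal B_i$ on the core. The cutoff may be made in
strips of $\xi$-width $1/M$, where $g(v)$ and $g(v_i)$ remain
comparable, so the same bound holds there. Altogether,
\[
\|R\|_1+\iint\frac{|E|^2}{g(v)}\le M^C\omega,\qquad
\|\partial_tv\|_1+\iint g(v)|\nabla Z|^2\le M^C\omega^{-3/4}.
\]

By \eqref{start} and \eqref{level}, the quantity
$\int_\Omega(u-v^+)_++(v^--u)_+$ is negligible at $t=t_*$.
Lemma~\ref{comp} with $\epsilon=\omega^{7/8}$, together with
\eqref{pstar}, shows that it remains negligible on $[t_*,T]$. Let
$u^\sharp$ equal $u_+$ where $\eta<\zeta_i$, and $u_-$ elsewhere in the
$i$-th layer. We have proved that
\begin{equation}
\label{sharp}
\int_0^T\!\!\int_\Sigma|u-u^\sharp|\le C\theta M^{-1/5},\qquad
\int_0^T\!\!\int_{\mathcal W}g(u)\ \text{ is negligible},
\end{equation}
where $\mathcal W$ is the union of the walls $\{|\xi-i|<b\}$, $0<i<4K$.

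\emph{Step 5: the limit pressure.}
On $\Sigma$ define
\[
\Theta=\int_0^n\kappa\,m(u^\sharp)\,\partial_nh\,dn .
\]
In this formula only, we use the periodic values $\eta_i$ in the end
layers as well. This alters the integrand on a set of area $O(\delta)$.
Over four consecutive layers, the terms containing $m(u_-)$ telescope,
and the integral is
\[
\kappa M\mu\left[(\zeta_0-\eta_0)+(\eta_2-\zeta_1)
+(\zeta_2-\eta_2)+(\eta_4-\zeta_3)\right]=\kappa M\mu j .
\]
Put $\lambda_\kappa=\kappa MK/A$, which tends to $1$. Then $\Theta=0$
at $n=0$ and $\Theta=\lambda_\kappa A\mu j$ at $n=\theta$. The
functions $\Theta$, $\partial_s\Theta$ and $\partial_t\Theta$ are sums
of $O(K)$ terms of size $O(\kappa M)$, so they are bounded. Define the
continuous function
\[
\hat\Theta=
\begin{cases}
0&\text{in }D,\\
\Theta+\lambda_\kappa\frac n\theta\left(X-A\mu j\right)
 &\text{in }\Sigma,\\
\lambda_\kappa X&\text{in }\mathcal O\setminus\Sigma .
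\end{cases}
\]
The term added in $\Sigma$ has bounded first derivatives, because
$X-A\mu j=O(\theta)$ there.

Let $r=21/20$. By \eqref{qb} and \eqref{sharp},
\[
\|F-1_\Sigma\,\partial_n\Theta\,\nabla n\|_r^r
\le C\theta^{1-r}M^{-1/5}+o(1)=o(1).
\]
Hence $F-\nabla\hat\Theta\to-1_{\mathcal O}\nabla X$ and
$\partial_t\hat\Theta\to1_{\mathcal O}\partial_tX$ in $L^r$, and
$\hat\Theta|_{t=0}\to0$ in $L^2(\Omega)$. Since
\[
(\partial_t-\Delta)(q+\hat\Theta)
=\dv(F-\nabla\hat\Theta)+\partial_t\hat\Theta ,
\]
Lemma~\ref{lin} gives $\nabla(q+\hat\Theta)\to\nabla P_\Gamma$ in
$L^r$. Also $\|\tilde h\|_{L^2(\Omega)}^2\le CM^2\theta\to0$, so
$\nabla e^{t\Delta}\tilde h\to0$ in $L^2(Q_T)$. Thus
\begin{equation}
\label{grad}
\nabla(p-h+\hat\Theta)\to\nabla P_\Gamma\quad\text{in }L^r(Q_T).
\end{equation}
As $q$ is bounded in $L^4$, we also obtain
$p\to P_\Gamma-1_{\mathcal O}X$ in $L^2(Q_T)$.

\emph{Step 6: the limit saturation.}
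On compact subsets of $D$, $\nabla p$ is bounded in $L^2$, by
\eqref{qb}, \eqref{qlog} and the local energy inequality for $q$. The
local energy inequality for $u$ and the Aubin--Lions lemma give a
subsequence with $u\to u_\Gamma$ in $L^2(D\times(0,T))$.

Let $\psi$ be smooth on $\bar D\times[0,T]$, zero on $\partial\Omega$
and at $t=T$, with $\partial_n\psi=0$ on $\Gamma$. Extend it to
$\Sigma$ as $\chi(n)\psi|_\Gamma$, and by zero beyond. Here
$\chi(0)=1$, $\chi(\theta)=0$, $|\chi'|\le C/\theta$, and $\chi'$ is
supported in $\mathcal W$. We use this test function in the saturation
equation. The term containing $\chi'$ is at most
\[
\frac C\theta\left(\iint_{\mathcal W}g(u)\right)^{1/2}
\left(\int_0^T\mathcal D\right)^{1/2},
\]
which is negligible. The tangential term in $\Sigma$ containing
$\partial_s\varphi(u)$ is $O(\theta)$, after an integration by parts in
$s$. The one containing $g(u)\partial_sp$ is $O(M\theta)+o(1)$, by
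\eqref{grad}. The other terms in $\Sigma$ are $O(\theta)$. Normalizing
$\varphi(0)=0$, we obtain in the limit
\[
\int_Du_0\psi|_{t=0}+\int_0^T\!\!\int_Du_\Gamma\partial_t\psi
+\varphi(u_\Gamma)\Delta\psi
-g(u_\Gamma)\nabla P_\Gamma\cdot\nabla\psi=0 .
\]
Freeze the field $g(u_\Gamma)\nabla P_\Gamma\in L^2$ and continue
$\varphi$ affinely outside $I$. The resulting equation has a solution
$w\in L^2(\mathcal V)$. Pair the difference of the equations with
$(-\Delta)^{-1}(u_\Gamma-w)$, using Dirichlet conditions on
$\partial\Omega$ and Neumann conditions on $\Gamma$. The monotonicity
of $\varphi$ gives $u_\Gamma=w$. So $u_\Gamma$ is an energy solution.
\end{proof}

\subsection{Two Density Lemmas}

Let $j^*$ be the function $j$ obtained from \eqref{zeta} with $L=1$ and
$\sigma_0\equiv1$. The terms $\min(\eta_i,\eta_{i+1})$ are constants
that cancel in $j$. Hence a curve of length $L$ with constant
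$\sigma_0$ has $j=\sigma_0j^*(s/L,t/L^2)$. The function $j^*$ is smooth
and even in $s$. Put
\[
k(t)=\int_0^{2\pi}j^*\left(\frac\alpha{2\pi},t\right)
\cos\alpha\,d\alpha .
\]

\begin{lemma}
\label{span}
The functions $t\mapsto k(t/L^2)$, $L>0$, span a dense subspace of
$L^2(0,T)$.
\end{lemma}

\begin{proof}
We have $\sum_{i=0}^3(-1)^iH_i=0$ and $H_i'=\pm a'$. So \eqref{zeta}
gives
\[
\partial_tj^*|_{t=0}=-\nu(a')^2\sum_{i=0}^3\frac{(-1)^i}{H_i}
=-\nu(a')^2\left(\frac4{4-(a+b)^2}-\frac4{4-(a-b)^2}\right).
\]
The bracket has the sign of $a=b\cos\alpha$, whence $k'(0)<0$.
Therefore $k_0=k-k(\infty)$ is nonzero, and it decays exponentially.

Let $\psi\in L^2(0,T)$, extended by zero, be orthogonal to all the
functions in the statement. Letting $L\to0$ gives
$k(\infty)\int\psi=0$. So $\psi$ is orthogonal to all dilations of
$k_0$. Equivalently, $e^{y/2}\psi(e^y)$ is orthogonal in
$L^2(\mathbb{R})$ to all translates of $e^{y/2}k_0(e^y)$. The Fourier
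transform of the latter function is analytic and not identically zero,
so it is nonzero almost everywhere. Wiener's theorem gives $\psi=0$.
\end{proof}

Call $(U,P)$ a \emph{regular pair} if $U$ is Lipschitz on $\bar Q_T$
with values in $(u_-,u_+)$, $\nabla P$ is bounded, both functions
vanish on $\partial\Omega$, $U|_{t=0}=u_0$, and the first equation of
\eqref{P} holds.

\begin{lemma}
\label{waves}
Regular pairs are dense in $L^2(Q_T;I)\times L^2(Q_T)$.
\end{lemma}

\begin{proof}
It suffices to approximate a pair with $P\in C_c^\infty(Q_T)$ and
$U\in C^2(\bar Q_T)$, where $u_-<U<u_+$ and $U$ has the required
initial and boundary values. We may assume $g'(U)\ne0$ a.e. Indeed, let
$\chi(x)$ be smooth, positive in $\Omega$ and zero on
$\partial\Omega$. By (H1) and Fubini's theorem, $U+ct\chi$ has this
property for almost every small $c$.

Put $Z=\Psi(U)+P$ and write $\partial_tU-\dv(g(U)\nabla Z)=\dv G$ with
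$G\in L^2$. Below, $g$ and $g'$ without an argument are evaluated at
$U$. Using small disjoint cubes in $\{g'\ne0\}$, we approximate $G$ in
$L^2$ by a finite sum
\[
\tilde G=-\sum_l\frac{g'\alpha_l^2}{2g}\,\mathbf e_l ,
\]
where the $\mathbf e_l$ are unit vectors and the
$\alpha_l\in C_c^\infty(Q_T)$ have disjoint supports. For large
$\lambda$ let $\phi_l=\lambda\,\mathbf e_l\cdot x-\lambda^2t$ and
\begin{align*}
U_\lambda&=U+\lambda^{-1/2}\sum_l\alpha_l\sin\phi_l,\\
Z_\lambda&=Z+\sum_l\left(\lambda^{-1/2}\frac{\alpha_l}g\cos\phi_l
-\lambda^{-1}\frac{g'\alpha_l^2}{4g^2}\sin2\phi_l\right).
\end{align*}
Taylor's formula and $2\sin^2\phi+\cos2\phi=1$ give
\[
g(U_\lambda)\nabla Z_\lambda=g\nabla Z+\tilde G
-\lambda^{1/2}\sum_l\alpha_l\mathbf e_l\sin\phi_l+O(\lambda^{-1/2}).
\]
The leading part of the divergence of the last sum cancels that of
$\partial_tU_\lambda$. Hence, in $L^2(0,T;H^{-1}(\Omega))$,
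\[
\partial_tU_\lambda-\dv\left(g(U_\lambda)\nabla Z_\lambda\right)
=\dv(G-\tilde G)+O(\lambda^{-1/2}).
\]
For each $t$, solve
$\dv(g(U_\lambda)\nabla\tilde Z)=\partial_tU_\lambda$ with
$\tilde Z=0$ on $\partial\Omega$. By elliptic regularity,
$(U_\lambda,\tilde Z-\Psi(U_\lambda))$ is a regular pair. Moreover,
$\|\tilde Z-Z_\lambda\|_2\le C\|G-\tilde G\|_2+O(\lambda^{-1/2})$, with
$C$ independent of $\tilde G$. Let $\lambda\to\infty$ and then
$\tilde G\to G$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

\begin{proof}
By Lemma~\ref{waves} we may assume that $(U,P)$ is a regular pair. Fix
$0<\vartheta<1$. By Lemma~\ref{span}, finite sums
\[
G=\sum_{l}\mathbf c_l(x)\,k(t/L_l^2),\qquad
\mathbf c_l\in C_c(\Omega;\mathbb{R}^2),
\]
are dense in $L^2(Q_T;\mathbb{R}^2)$. Let $P_G$ solve
$\partial_tP_G-\Delta P_G=\dv G$, with initial value $p_0$ and zero
boundary values. The functions $P_G$ approximate every element of
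$e^{t\Delta}p_0+C_c^\infty(Q_T)$ in $L^2(0,T;H_0^1(\Omega))$, and that
set is dense. So we can fix $G$ with
$\|\nabla(P_G-P)\|_2\le\vartheta$.

\emph{Choice of the curves.}
Take a square grid of mesh $\varrho\to0$ and put $r=c_0\varrho$. In
each square contained in $\Omega$, place one point $x_*$ for each index
$l$, omitting it if $\mathbf c_l(x_*)=0$. We fix $c_0$ so small that
the discs $B(x_*,3r)$ can be taken disjoint, inside their squares, and
of total area at most $\vartheta^2$. Define $A>0$ and a unit vector
$\mathbf e$ by
\begin{equation}
\label{amp}
-A\mu\,\sigma_0(x_*)\,r\,\mathbf e=\varrho^2\mathbf c_l(x_*).
\end{equation}
Then $A=O(r)$. In polar coordinates about $x_*$, with the angle
$\alpha$ measured from $\mathbf e$, take the curve
\[
|x-x_*|=r\left(1+\lambda\,\ell^{-1/2}\sin\ell\alpha\right).
\]
Its length is asymptotic to $4r\lambda\ell^{1/2}$. For small $r$ we can
therefore choose an integer $\ell$ and $\lambda\in[1,2]$ that make the
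length exactly $L_l$. As $r\to0$ we have $\ell\to\infty$, and the
curve lies in $B(x_*,2r)$. Its arclength, measured from $\alpha=0$,
satisfies $s'(\alpha)\le C$ and $s(\alpha)/L_l\to\alpha/2\pi$
uniformly.

Let $\Gamma$ be the union of these curves. Inside each of them put
\[
X=A\mu\,\chi\left(|x-x_*|/r\right)j(s(\alpha),t),
\]
where $\chi$ is smooth, vanishes near $0$, and equals $1$ on
$[\frac12,\infty)$. Define $X^0$ in the same way, with $j$ replaced by
$j^0=\sigma_0(x_*)j^*(s/L_l,t/L_l^2)$.

\emph{The pressure.}
On each curve, $\sigma_0-\sigma_0(x_*)$ is $O(r)$ and has a bounded
$s$-derivative. The coefficients of \eqref{zeta} do not depend on $r$.
Hence $|j-j^0|\le Cr$, $\|\partial_s(j-j^0)\|_2\le Cr$ and
$|\partial_tj|\le Ct^{-1/2}$. Summing over the curves, we see that, as
$r\to0$,
\[
\|X\|_\infty+\|1_{\mathcal O}\nabla(X-X^0)\|_2
+\|1_{\mathcal O}\partial_tX\|_{L^1(L^2)}\to0 .
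\]

The field $G_r=-1_{\mathcal O}\nabla X^0$ and its time derivative are
bounded uniformly in $r$. After rescaling by $r$, the interior of each
curve tends to the unit disc, and $X^0/A$ converges uniformly with
bounded gradient. By the divergence theorem on the disc and the
evenness of $j^*$, the integral of $G_r$ over this interior is
\[
-A\mu\,\sigma_0(x_*)\,r\left(k(t/L_l^2)\,\mathbf e+o(1)\right).
\]
In view of \eqref{amp}, $G_r\to G$ weakly$^*$ in $L^\infty$, and so
$\partial_tG_r\to\partial_tG$ in the same sense. Both $G_r$ and $G$
vanish at $t=0$.

Let $w_r$ solve $\partial_tw_r-\Delta w_r=\dv(G_r-G)$ with zero data.
The H\"older estimate of Lemma~\ref{lin} and compactness show that
$w_r\to0$ and $\partial_tw_r\to0$ uniformly. By \eqref{PG},
\begin{equation}
\label{PGlim}
\|\nabla(P_\Gamma-P_G-w_r)\|_2\to0 .
\end{equation}
Consequently, for small $r$,
\begin{equation}
\label{finalp}
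\|P_\Gamma-1_{\mathcal O}X-P\|_2\le C\vartheta .
\end{equation}
From here on, $C$ is independent of $\vartheta$ and $r$.

\emph{The saturation.}
Put $Z=\Psi(U)+P$. The field $\Phi_U=g(U)\nabla Z$ and its divergence
$\partial_tU$ are bounded. We modify it in each disc $B(x_*,3r)$ to
obtain a field $\tilde\Phi$. In $B(x_*,2r)$ we set $\tilde\Phi=0$. In
the remaining annulus, $\tilde\Phi$ is the gradient field with constant
divergence whose normal component is that of $\Phi_U$ on the outer
circle and zero on the inner one. This constant is bounded, and by
scaling the field has $L^2$ norm $O(r)$ on the annulus. Therefore
\[
\|\tilde\Phi-\Phi_U\|_2^2+\|\dv\tilde\Phi-\partial_tU\|_1
\le C\vartheta^2 .
\]

Let $u_\Gamma$ be any energy solution on $D$ with pressure $P_\Gamma$
and initial value $u_0$. Apply both forms of Lemma~\ref{comp} with
$\epsilon=\vartheta$ and
\begin{gather*}
v=\Lambda(\Psi(U)-w_r),\qquad p^*=P+w_r,\\
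E=\tilde\Phi-g(v)\nabla Z,\qquad R=\partial_tv-\dv\tilde\Phi .
\end{gather*}
This is allowed because $\tilde\Phi$ vanishes near $\Gamma$. We have
$v|_{t=0}=u_0$, and $v\to U$ and $\partial_tv\to\partial_tU$ uniformly.
By \eqref{PGlim}, $\|\nabla(P_\Gamma-p^*)\|_2\le\vartheta+o(1)$. Hence,
for small $r$,
\begin{equation}
\label{finalu}
\sup_t\int_D|u_\Gamma-U|\le C\vartheta .
\end{equation}

Fix such an $r$ and take the steady sources $f_\kappa$ of
Proposition~\ref{ring}. The bound \eqref{finalu} holds for every
subsequential limit $u_\Gamma$. Since $|u-U|\le1$ and
$|\mathcal O|\le\vartheta^2$, estimates \eqref{finalp} and
\eqref{finalu} give
\[
\limsup_{\kappa\to0^+}\left(\|u-U\|_2+\|p-P\|_2\right)
\le C\vartheta^{1/2}.
\]
Choosing $\vartheta$ small completes the proof.
\end{proof}


\end{document}
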